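# Quantum Learning Algorithms with Logarithmic Individual Regret for General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give uncoupled quantum learning dynamics for general-sum games with $N$ players and $n$ actions each. Over $T$ rounds, every player has regret $O(\sqrt N\log n)$ and spends worst-case time $\widetilde O(N^2\min\{T\sqrt n,\,n\})$ per round. The previous quantum algorithm with logarithmic regret bounds only the sum of the regrets, applies only to two-player zero-sum games of bounded operator norm, and takes time $\widetilde O(T^{1.5}\sqrt n)$ per round. Our main tool is a damped form of optimistic multiplicative weights, whose squared movement is polylogarithmic on every time scale. This stability allows one quantum computation to serve many rounds.

## 1. Introduction

Regret minimization lets players reach an equilibrium without knowing each other's payoffs. In a large game, a learning rule is useful only if its regret is small and its rounds are cheap. We study how to obtain both properties on a quantum computer. The notation $\widetilde O(\cdot)$ hides factors polylogarithmic in $n$, $N$, $T$ and the inverse failure probability.

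**General-Sum Games.** In a two-player zero-sum game, the sum of the two regrets controls the duality gap of the average strategies. A small sum is not enough in general games, since one player's negative regret can hide another's large regret. Convergence to a coarse correlated equilibrium requires a bound on each *individual* regret.

**Online Learning.** Optimistic methods achieve logarithmic total regret [RS13, SALS15]. Polylogarithmic individual regret in general-sum games was proved in [DFG21] and improved in [SPF25]. Recent bounds are independent of $T$ [LFO26, ALM26, SP26, HL26], including $O(\sqrt N\log n)$ in [SP26]. These algorithms receive exact expected utility vectors, and computing one such vector from the payoffs can take $n^N$ operations.

**Quantum Computing and Learning.** Quantum versions of the algorithm of [GK95] save a factor $\sqrt n$ but have regret $\widetilde O(\sqrt T)$ [vAG19, BGJST23]. The closest work to ours is by Gao, Ji, Li and Wang [GJLW23]. For zero-sum games with $\|\mathbf A\|\le1$ and $T\le\widetilde O(n)$, they obtain total regret $O(\log n)$.

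Li, Wang and Zhang [LWZ25] extend the $\widetilde O(\sqrt T)$ approach to general-sum games. They leave open whether the optimistic algorithms for these games can be quantized, and identify sensitivity to sampling noise as an obstacle.

*Table 1: Learning dynamics for a constant number of players.*

| Approach | Type | Games | Regret | Cost per round |
|---|---|---|---|---|
| [GK95] | Classical | zero-sum | $\widetilde O(\sqrt T)$ | $\widetilde O(n)$ |
| [SP26] | Classical | general-sum | $O(\log n)$, individual | $O(n^N)$ |
| [vAG19] | Quantum | zero-sum | $\widetilde O(\sqrt T)$ | $\widetilde O(\sqrt{Tn})$ |
| [BGJST23] | Quantum | zero-sum | $\widetilde O(\sqrt T)$ | $\widetilde O(T^{1/4}\sqrt n)$ queries, amortized |
| [LWZ25] | Quantum | general-sum | $\widetilde O(\sqrt T)$ | $\widetilde O(T^{1/4}\sqrt n)$ queries, amortized |
| [GJLW23] | Quantum | zero-sum, $\Vert\mathbf A\Vert\le1$ | $O(\log n)$, total | $\widetilde O(T^{1.5}\sqrt n)$ |
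| This paper | Quantum | general-sum | $O(\log n)$, individual | $\widetilde O(\min\{T\sqrt n,n\})$ |

### 1.1 Main Result

**Theorem 1.1 (Online learning for general-sum games).** *Let $N,n,T\ge2$ and $\delta\in(0,1)$. There is a quantum online algorithm with the following guarantee. Suppose it is run by all players of an $N$-player game with at most $n$ actions each and payoffs in $[-1,1]$. With probability at least $1-\delta$, every player has regret $O(\sqrt N\log n)$ after every round $\tau\le T$. Each round takes each player worst-case quantum time*
$$\widetilde O\big(N^2\min\{T\sqrt n,\ n\}\big).$$

We use the access model of [GJLW23]: coherent queries to payoff entries, together with QRAM. A player queries only its own payoffs and sees the strategies announced so far. Announcements are explicit classical vectors, with $\widetilde O(NT)$ nonzero entries when $T\le\sqrt n$.

Already for zero-sum games, the theorem strengthens [GJLW23]. It bounds individual regret, removes the conditions on $\|\mathbf A\|$ and $T$, and saves a factor of at least $\sqrt T$ per round, up to logarithms. Taking $T=\Theta(\sqrt N\log n/\varepsilon)$ gives the usual consequence.

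**Corollary 1.2 (Computing equilibria).** *With high probability, the dynamics reach an $\varepsilon$-coarse correlated equilibrium in total time $\widetilde O(N^4\min\{\sqrt n/\varepsilon^2,\,n/\varepsilon\})$. In a two-player zero-sum game, the average strategies then have duality gap at most $2\varepsilon$.*

For constant $N$, this compares with the query bounds $\widetilde O(\sqrt n/\varepsilon^{2.5})$ of [BGJST23, GJLW23, LWZ25] and, for zero-sum games, $\widetilde O(n/\varepsilon^{4/3})$ of [SJLM26]. The bound of [LWZ25] has a better dependence on $N$.

**Quantum Lower Bounds.** A zero-sum game requires $\Omega(\sqrt n)$ queries at constant accuracy [LCW19]. Hence the factor $\sqrt n$ is optimal up to logarithms. We do not prove a matching lower bound in $T$.

### 1.2 Our Techniques

**Damped Optimistic Multiplicative Weights.** Analyses of optimistic learning bound the sum of squared distances between *consecutive* strategies. Such a bound still allows many large, slow oscillations, each of which makes earlier computations obsolete. We suppress them by coupling the score vector to $O(\log T)$ slower copies, one per time scale. The coupling lowers a potential whenever the strategy moves on that scale. It is linear, so the strategies remain Gibbs distributions.

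Slow copies also appear in Lookahead methods [ZLHB19, CPSFJ21] and in the memory model of [BF16]. Slowing down a player with negative regret is the idea of [SPF25]. From [SP26] we take two further ideas: keeping the optimism larger than the effective learning rate, and measuring movement in Hellinger distance. What we add is stability on all time scales, in a form that tolerates estimation errors.

**Reusing Quantum Computations.** We decompose each strategy into $O(\log T)$ increments. An increment on scale $2^\ell$ serves $2^\ell$ rounds, and we spread its computation over $2^\ell$ rounds, as in worst-case dynamization [OvL81].

For short horizons we sample the increments in advance. This builds on multi-sampling [Ham22, GJLW23] and on the reuse of hints in [BGJST23]. For long horizons we estimate the increments of the utility vector. This builds on sampling from differences [CJST19], and follows a direction suggested for zero-sum games in [SJLM26]. In both cases, stability makes the accumulated error $O(1)$.

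## 2. Preliminaries

### 2.1 General Mathematical Notations

Let $\Delta_n$ be the probability simplex and $e_i$ the $i$-th basis vector. Functions, products and quotients of vectors act coordinatewise. Put
$$\Lambda(\theta)=\ln\sum_i e^{\theta(i)},\qquad \sigma(\theta)=e^{\theta-\Lambda(\theta)},\qquad h(x,y)=\|\sqrt x-\sqrt y\|_2 .$$
We write $\operatorname{Var}_q(v)$ for the variance of $v(i)$ when $i\sim q$. For distributions, $\|x-y\|_1\le2h(x,y)$ and $h(x,y)^2\le\min\{2,\mathrm{KL}(x\|y)\}$. Moreover, $h^2$ is subadditive over product distributions.

### 2.2 Game Theory and Online Learning

After duplicating actions and rescaling, player $j$ has a payoff function $U^j:[n]^N\to[0,1/2]$, which we extend multilinearly. The rescaling changes regret by a factor of four.

In round $t$ the players simultaneously announce strategies $\zeta_t^j\in\Delta_n$. Player $j$ has utility vector $u_t^j=U^j(\cdot,\zeta_t^{-j})$ and regret
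$$\mathcal R^j(\tau)=\max_i\sum_{t\le\tau}\langle e_i-\zeta_t^j,u_t^j\rangle .$$
If $\mathcal R^j(T)\le\varepsilon T$ for all $j$, then $\frac1T\sum_t\bigotimes_j\zeta_t^j$ is an *$\varepsilon$-coarse correlated equilibrium*: no player gains more than $\varepsilon$ by committing to a fixed action. We omit $j$ when discussing one player.

### 2.3 Quantum Computing

A coherent payoff query, an access to quantum-read classical-write memory (QRAM), and an arithmetic operation each cost $\widetilde O(1)$. As in [GJLW23], we ignore rounding in real arithmetic. Players may keep quantum registers between rounds. Without this ability, our time bounds hold in the amortized sense.

We use three standard tools.

* **State preparation** [GR02, KP17]. A nonnegative array in QRAM supports initialization to a constant, updates of single entries, and coherent sampling proportional to its entries, each in time $\widetilde O(1)$.
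* **Amplitude amplification** [BHMT02]. If a circuit accepts with probability $a\ge a_0$, then $\widetilde O(a_0^{-1/2})$ calls produce its output conditioned on acceptance. If $a=0$, no acceptance is reported.
* **Amplitude estimation** [BHMT02]. With $\widetilde O(m)$ calls, one can estimate $a$ within $O(\sqrt a/m+1/m^2)$.

These tools, and the subroutines built from them, produce the stated output up to total variation distance $\epsilon_0$, at a cost factor $\operatorname{polylog}(1/\epsilon_0)$. With measurements deferred, such a circuit is within $O(\sqrt{\epsilon_0})$ in operator norm of a unitary with exactly the stated output law. We make polynomially many calls, nested to constant depth. Accuracies polynomially small in $\delta/(nNT)$ therefore change the law of the whole run by at most $\delta/2$. From now on we treat the subroutines as exact.

## 3. Damped Optimistic Multiplicative Weight Update

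We first describe a rule that turns input vectors $v_t$ into *target strategies* $x_t$. Set $v_0=x_0=0$ and
$$p=2\ln n,\qquad L=\lceil\log_2T\rceil+1,\qquad \eta=\frac1{400\sqrt N},\qquad \gamma=\frac1{16L^2},$$
$$\lambda_\ell=2^{-\ell}\quad(0\le\ell<L),\qquad \alpha_k=2^{-k}\eta,\qquad \beta_k=16(k+1)^2\alpha_k .$$

> **Algorithm 1: Damped Optimistic Multiplicative Weights**
>
> For epochs $k=0,1,\dots$, until $T$ rounds have been played:
>
> 1. Reset the vectors $\theta,\theta^0,\dots,\theta^{L-1}\in\mathbb R^n$ to zero.
> 2. In each round $t$ of the epoch:
>    * Output $x_t=\sigma(\theta_t+\beta_kv_{t-1})$ and receive $v_t$.
>    * With $w_t^\ell=\lambda_\ell(\theta_t-\theta_t^\ell)$, set
>    $$\theta_{t+1}^\ell=\theta_t^\ell+w_t^\ell,\qquad \theta_{t+1}=\theta_t+\alpha_kv_t-\gamma\sum_\ell w_t^\ell .$$
>    * *(Test.)* Obtain an estimate $\hat R_t$ of $R_t=\max_i\sum_s\langle e_i-x_s,v_s\rangle$, where $s\le t$ ranges over this epoch. End the epoch if $\hat R_t\le-4p/\alpha_k$.
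> 3. *(Bridge, only if $T>\sqrt n$.)* Spend $2^k$ rounds moving from the last target to the uniform distribution, so that $\sqrt{x_t}$ takes equal steps along the shortest great-circle arc.

Call a test *accurate* if $|\hat R_t-R_t|\le p/\eta$. The following schedule specifies the increments that our quantum algorithms compute.

**Definition 3.1 (Links).** A *link* is a pair $J=(\ell,b)$, where $b\in[T]$ is a multiple of $2^\ell$. Its *tail* $a\ge0$ is the largest multiple of $2^{\ell+1}$ smaller than $b$. Its *window* is
$$W_J=\{b+2^\ell-1,\dots,b+2^{\ell+1}-2\}.$$
For $\tau\ge b$, its *oscillation* is
$$o_J(\tau)=\max\{h(x_s,x_b):\ a\le s<b+2^{\ell+1},\ s\le\tau\}.$$

Put $t_\ell=2^\ell(\lfloor(t+1)/2^\ell\rfloor-1)$. Then $t\in W_{(\ell,b)}$ exactly when $b=t_\ell$. Also $t_0=t$, and if $t_\ell>0$ then the tail of $(\ell,t_\ell)$ is $t_{\ell+1}$. So the links whose windows contain $t$ form a *chain* $J_0,J_1,\dots$ from $t$ down to $0$. A chain has at most $L$ links, and there are at most $2T$ links in all.

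**Theorem 3.2 (Regret and stability).** *Suppose that $v_1,\dots,v_\tau\in[-1,1]^n$, that all tests through round $\tau$ are accurate, and that*
$$\sum_{t\le\tau}\|v_t-v_{t-1}\|_\infty^2\le100Np. \tag{1}$$
*Then:*

* *(a)* $\max_i\sum_{t\le\tau}\langle e_i-x_t,v_t\rangle\le2p/\eta$;
* *(b)* $\sum_{t=2}^{\tau}h(x_t,x_{t-1})^2\le30p$;
* *(c)* $\sum_{J:\,b\le\tau}o_J(\tau)^2\le\Gamma$, *where $\Gamma=C_0pL^6$ for an absolute constant $C_0\ge1$.*

In self-play, condition (1) can be maintained inductively. Let $\bar u_t^j=U^j(\cdot,x_t^{-j})$ be the utility vector against the other players' targets.

**Lemma 3.3 (Self-play).** *Consider a run with the following property for every $\tau\le T$. If (c) holds at time $\tau$ for all players, then for each player $\|v_\tau\|_\infty\le1$, any test in round $\tau$ is accurate, and*
$$\sum_{t\le\tau}\|v_t-\bar u_t\|_\infty^2\le N. \tag{2}$$
*Then (a), (b) and (c) hold for all players at all times $\tau\le T$.*

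Both statements are proved in Appendix A.

## 4. Fast Quantum Implementations

Let $\iota=\ln(8N^2nT/\delta)$ and $G=\lceil C_1N\iota L^2\Gamma\rceil=\widetilde O(N)$, where $C_1$ is a sufficiently large absolute constant.

An *estimator* for $\nu\in\mathbb R_{>0}^n$ is a circuit that, on input $i$, outputs $Y_i\in[\nu(i)/2,2\nu(i)]$ with $\mathbb EY_i=\nu(i)$. A *score of weight $B\ge1$* is a vector
$$E=c\mathbf 1+\sum_sc_su_s+\sum_sc_s'\langle\zeta_s,u_s\rangle\mathbf 1,\qquad \sum_s(|c_s|+|c_s'|)\le B,$$
where $s$ ranges over rounds already announced and the coefficients are stored in QRAM. The next three lemmas are proved in Appendix B.

**Lemma 4.1 (Unbiased mean estimation).** *Suppose $X\in[-1,1]$ can be sampled coherently in time $Q$. For $\epsilon\in(0,1]$, one can output in time $\widetilde O(Q/\epsilon)$ a value $Y$ with $\mathbb EY=\mathbb EX$ and $|Y-\mathbb EX|\le\epsilon$.*

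**Lemma 4.2 (Functions of scores).** *A product of at most $2L$ vectors of the form $e^E$ or $1/(1+e^E)$, where each $E$ is a score of weight $B$, has an estimator running in time $\widetilde O(NB)$.*

**Lemma 4.3 (Multi-sampling).** *Suppose $\nu$ has an estimator running in time $Q$, and $\|\ln\nu\|_\infty\le\operatorname{poly}(n,T)$. One can estimate $\|\nu\|_1$ to relative error $\epsilon$ in time $\widetilde O(Q\sqrt n/\epsilon)$. One can draw $k$ independent samples from $\nu/\|\nu\|_1$ in time $\widetilde O(Q(\sqrt{nk}+k))$.*

### 4.1 Short Horizons

Suppose $T\le\sqrt n$. We run Algorithm 1 on $v_t=u_t$ without writing these vectors down. There are no bridges, so $x_t=\sigma(E_t)$ for a linear combination $E_t$ of $u_1,\dots,u_{t-1}$. We store only its coefficients.

Let $\hat Z_t$ estimate $\|e^{E_t}\|_1$ within a factor $e^{1/L}$, and put $y_t=e^{E_t}/\hat Z_t$. For a link $J=(\ell,b)$ with tail $a>0$, define
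$$z_J=L^2\ln\frac{y_b}{y_a}-4L,\qquad \nu_J=\frac{y_b}{1+e^{-z_J}},\qquad \varphi_J=\frac{y_b/y_a}{1+e^{z_J}} .$$
If $a=0$, put $\nu_J=y_b$. Informally, $\nu_J$ is the mass on actions whose probability has grown noticeably since round $a$. For $a>0$ we have $y_b=\nu_J+\varphi_Jy_a$. Expanding along the chain of $t$ gives
$$y_t=\sum_\ell\rho_{t,\ell}\,\nu_{J_\ell},\qquad\text{where } \rho_{t,\ell}=\prod_{r<\ell}\varphi_{J_r}. \tag{3}$$
Write $M_J=\|\nu_J\|_1$ and $k_\ell=G2^\ell$.

> **Algorithm 2: Round $t$ when $T\le\sqrt n$**
>
> 1. Update the coefficients of $E_t$ and compute $\hat Z_t$.
> 2. For each link $J=(\ell,b)$ with $b\le t<b+2^\ell$, execute a $2^{-\ell}$ fraction of its job. The job estimates $M_J$ by $\hat M_J$ with relative error $1/k_\ell$, and independently draws $2^\ell k_\ell$ samples from $\nu_J/M_J$.
> 3. For each link $J_\ell$ in the chain of $t$, take $k_\ell$ unused samples $i$. Run a fresh estimator $\hat\rho_{t,\ell}(i)$ on each. Announce $\zeta_t=\hat y_t/\|\hat y_t\|_1$, where
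> $$\hat y_t=\sum_\ell\frac{\hat M_{J_\ell}}{k_\ell}\sum_{\text{samples }i}\hat\rho_{t,\ell}(i)\,e_i .$$
> 4. Let $\hat R_t$ be the logarithm of a factor-two estimate of $\sum_i\exp\big(\sum_s\langle e_i-\zeta_s,u_s\rangle\big)$, where $s$ ranges over the current epoch. Use it in the test.

Each job finishes in the first round of its window, just before its samples are needed.

**Theorem 4.4.** *If all players use Algorithm 2, then with probability at least $1-\delta/2$ we have $\mathcal R^j(\tau)\le2p/\eta+1$ for all $j$ and $\tau$. A round takes time $\widetilde O(N^2T\sqrt n)$.*

### 4.2 Long Horizons

Suppose $T>\sqrt n$. Now each player runs Algorithm 1 explicitly, with exact tests, on estimated utilities. Put $u_0=0$.

> **Algorithm 3: Round $t$ of player $j$ when $T>\sqrt n$**
>
> 1. Announce $\zeta_t=x_t$.
> 2. For each link $J=(\ell,b)$ with $b\le t<b+2^\ell$, execute a $2^{-\ell}$ fraction of its job. The job computes $\Delta_J=\sum_{j'\ne j}\|x_b^{j'}-x_a^{j'}\|_1$ and an unbiased estimate $\hat D_J$ of $u_b-u_a$ with $\ell_\infty$ error at most $\Delta_J/(G2^\ell)$.
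> 3. Give Algorithm 1 the input $v_t=\sum_\ell\hat D_{J_\ell}$, summed over the chain of $t$.

**Theorem 4.5.** *If all players use Algorithm 3, then with probability at least $1-\delta/2$ we have $\mathcal R^j(\tau)\le2p/\eta+1$ for all $j$ and $\tau$. A round takes time $\widetilde O(N^2n)$.*

These two theorems are proved in Appendices C and D. Since $2p/\eta=1600\sqrt N\ln n$, they imply Theorem 1.1.

## 5. Discussion

Logarithmic individual regret in general-sum games is compatible with rounds that read only a small part of the game. Several questions remain. Can the factor $N^2$ in the running time be reduced? Can swap regret be minimized with similar stability on all time scales? Our guarantee concerns self-play, and it would also be useful to know how it degrades when some players deviate.

## Appendix A. Regret Bound and Stability of Algorithm 1

We use two facts about Gibbs distributions. If $\|z\|_\infty\le1/3$, then $\sigma(\theta+z)$ and $\sigma(\theta)$ agree coordinatewise within a factor $e^{2/3}<2$, and hence so do their variances. Also, the curve $s\mapsto\sqrt{\sigma(\theta+sz)}$ has squared speed $\frac14\operatorname{Var}_{\sigma(\theta+sz)}(z)$. Together these give
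$$h\big(\sigma(\theta+z),\sigma(\theta+z')\big)^2\le\tfrac12\operatorname{Var}_{\sigma(\theta)}(z-z')\qquad\text{if }\|z\|_\infty,\|z'\|_\infty\le\tfrac13. \tag{4}$$

Assume the hypotheses of Theorem 3.2, and consider only rounds up to $\tau$. Let $d_t=\|v_t-v_{t-1}\|_\infty$. The parameters satisfy
$$16\alpha_k\le\beta_k\le36\eta<\tfrac1{10},\qquad \sum_k\beta_k=192\eta<1,\qquad (36\eta)^2\sum_td_t^2\le p. \tag{5}$$

### A.1 One Epoch

Fix an epoch and write $\alpha=\alpha_k$, $\beta=\beta_k$. Define
$$q_t=\sigma(\theta_t),\qquad q_t^\ell=\sigma(\theta_t^\ell),\qquad g_t=\theta_{t+1}-\theta_t,\qquad V_t=\operatorname{Var}_{q_t}(v_t),$$
$$\kappa_t^\ell=\lambda_\ell\,\mathrm{KL}(q_t\|q_t^\ell),\qquad \chi_t^\ell=(1-\lambda_\ell)\Lambda(\theta_t^\ell)+\lambda_\ell\Lambda(\theta_t)-\Lambda(\theta_{t+1}^\ell).$$
Here the subscript $t+1$ refers to the values before any reset. Convexity gives $\chi_t^\ell\ge0$. Put $S_t=\sum_\ell(\kappa_t^\ell+\chi_t^\ell)$.

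**Lemma A.1.** *We have $\|g_t\|_\infty<1/10$ and $\operatorname{Var}_{q_t}(g_t)\le2\alpha^2V_t+\gamma S_t/(2L)$.*

*Proof.* If all $\|w_t^\ell\|_\infty\le1$, then $\|g_t\|_\infty\le\alpha+\gamma L<1/10$. Since $w_{t+1}^\ell=(1-\lambda_\ell)w_t^\ell+\lambda_\ell g_t$, both bounds hold throughout the epoch by induction.

Let $z=\ln(q_t/q_t^\ell)$, so that $\|z\|_\infty\le2/\lambda_\ell$. Every real $s$ satisfies $s^2\le(2+|s|)(s+e^{-s}-1)$. For $s\le0$ this follows from Taylor's formula, and for $s\ge0$ from $e^{-s}\ge(2-s)/(2+s)$. Since $\mathbb E_{q_t}[z+e^{-z}-1]=\mathrm{KL}(q_t\|q_t^\ell)$, we get
$$\operatorname{Var}_{q_t}(w_t^\ell)\le\lambda_\ell^2\,\mathbb E_{q_t}[z^2]\le\lambda_\ell^2(2+2/\lambda_\ell)\,\mathrm{KL}(q_t\|q_t^\ell)\le4\kappa_t^\ell .$$
By Cauchy–Schwarz, $\operatorname{Var}_{q_t}(g_t)\le2\alpha^2V_t+8\gamma^2LS_t$. Finally, $8\gamma L=1/(2L)$. ∎

**Lemma A.2.** *Throughout the epoch, $R_t\le2p/\alpha$. Summing over its rounds,*
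$$\alpha\beta\sum_tV_t\le64p,\qquad \gamma\sum_tS_t\le16p. \tag{6}$$

*Proof.* Let $\Phi_t=\Lambda(\theta_t)+\gamma\sum_\ell\Lambda(\theta_t^\ell)$. Its initial value is $(1+\gamma L)\ln n\le p$. The coupling terms cancel, so
$$\theta_{t+1}+\gamma\sum_\ell\theta_{t+1}^\ell=\alpha\sum_{s\le t}v_s, \tag{7}$$
where $s$ ranges over the epoch. Therefore $\Phi_{t+1}\ge\alpha\max_i\sum_{s\le t}v_s(i)$.

The identity $\mathrm{KL}(q_t\|q_t^\ell)=\langle q_t,\theta_t-\theta_t^\ell\rangle-\Lambda(\theta_t)+\Lambda(\theta_t^\ell)$ gives
$$\Lambda(\theta_{t+1}^\ell)-\Lambda(\theta_t^\ell)=\langle q_t,w_t^\ell\rangle-\kappa_t^\ell-\chi_t^\ell .$$
The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
$$\Lambda(\theta_{t+1})-\Lambda(\theta_t)\le\langle q_t,g_t\rangle+\operatorname{Var}_{q_t}(g_t).$$
Combining these with Lemma A.1,
$$\Phi_{t+1}-\Phi_t\le\alpha\langle q_t,v_t\rangle+2\alpha^2V_t-\tfrac\gamma2S_t .$$

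Under any distribution, $2\operatorname{Cov}(v_{t-1},v_t)\ge\operatorname{Var}(v_t)-d_t^2$. Hence
$$\langle x_t-q_t,v_t\rangle=\int_0^\beta\operatorname{Cov}_{\sigma(\theta_t+sv_{t-1})}(v_{t-1},v_t)\,ds\ \ge\ \tfrac\beta4V_t-\tfrac\beta2d_t^2 .$$
Substitute this bound, use $2\alpha^2\le\alpha\beta/8$, and sum over the epoch. By (5),
$$\alpha R_t+\sum_{s\le t}\Big(\tfrac{\alpha\beta}8V_s+\tfrac\gamma2S_s\Big)\le p+\tfrac{\alpha\beta}2\sum_{s\le t}d_s^2\le2p. \tag{8}$$
This proves the first claim.

The epoch had not ended before round $t$, and its tests were accurate. So its regret before round $t$ was at least $-5p/\alpha$. One round changes the regret by at most $2$, so $R_t\ge-6p/\alpha$. The sum on the left of (8) is therefore at most $8p$, which gives (6). ∎

The next lemma turns the decrease of the potential into stability on every time scale. For an interval $I$ of rounds, write $S(I)=\sum_{r\in I}S_r$.

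**Lemma A.3.** *If $I=[s,t]$ lies within one epoch, then $h(q_s,q_t)\le30L\sqrt{S(I)}$.*

*Proof.* Choose $\ell$ with $2^{\ell-1}<|I|\le2^\ell$. Put $\lambda=\lambda_\ell$ and $c_I=q_t^\ell$. For $r\in I$, let $H_r=h(c_I,q_r^\ell)$ and $h_r=h(q_r,q_r^\ell)$. Since $\lambda h_r^2\le\kappa_r^\ell$ and $\lambda|I|\le1$, Cauchy–Schwarz gives
$$\lambda\sum_{r\in I}h_r\le\sqrt{S(I)} .$$

By the update rule and the weighted AM–GM inequality, coordinatewise,
$$e^{-\chi_r^\ell/2}\sqrt{q_{r+1}^\ell}=\Big(\sqrt{q_r^\ell}\Big)^{1-\lambda}\big(\sqrt{q_r}\big)^{\lambda}\le(1-\lambda)\sqrt{q_r^\ell}+\lambda\sqrt{q_r}.$$
Take the inner product with $\sqrt{c_I}$. Use $\langle\sqrt x,\sqrt y\rangle=1-h(x,y)^2/2$, and $e^{-\chi/2}B\ge B-\chi/2$ for $B\in[0,1]$. For $s\le r<t$ this yields
$$H_{r+1}^2+\chi_r^\ell\ \ge\ (1-\lambda)H_r^2+\lambda\,h(c_I,q_r)^2\ \ge\ H_r^2-2\lambda H_rh_r,$$
where the last step uses $h(c_I,q_r)\ge|H_r-h_r|$.

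Let $H=\max_{r\in I}H_r$. Summing backwards from $H_t=0$ gives $H^2\le S(I)+2H\sqrt{S(I)}$, so $H\le3\sqrt{S(I)}$. As $1/|I|<2\lambda$,
$$\frac1{|I|}\sum_{r\in I}h(q_r,c_I)\le5\sqrt{S(I)}. \tag{9}$$

Inequality (9) holds for every interval in the epoch. Let $I'\subseteq I$ be an interval with $|I'|\ge|I|/2$. Averaging the triangle inequality over $I'$ gives $h(c_I,c_{I'})\le15\sqrt{S(I)}$. At most $L-1$ such halvings lead from $I$ to $\{s\}$. Applying (9) to $\{s\}$, we obtain $h(q_s,c_I)\le15L\sqrt{S(I)}$. The same bound holds for $q_t$. ∎

### A.2 Proof of Theorem 3.2

A completed epoch $k$ has regret at most $-3p/\alpha_k$. Its regret is also at least $-2T$, so $2^k<T/2$. Hence at most $L$ epochs are started, and $\beta_k/\alpha_k\le16L^2$ in each.

*Part (a).* A completed epoch $k$, together with any part of its bridge, contributes at most $-3p/\alpha_k+2\cdot2^k\le-2p/\alpha_k$. An unfinished epoch $K$ contributes at most $2p/\alpha_K$. The total is at most
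$$\frac{2p}\eta\Big(2^K-\sum_{k<K}2^k\Big)=\frac{2p}\eta .$$

*Part (b).* If rounds $t$ and $t+1$ are both in epoch $k$, then (4) gives
$$h(x_{t+1},x_t)^2\le\operatorname{Var}_{q_t}(g_t)+\beta_k^2d_t^2 .$$
By Lemma A.1 and (6), the variance terms of epoch $k$ sum to at most $8p/(k+1)^2+8p/L$. With (5), the steps inside epochs contribute at most $(8\pi^2/6+8+1)p\le23p$.

Suppose $T\le\sqrt n$. Then the steps between epochs contribute at most $2(L-1)\le\log_2n+2\le3p$.

Suppose $T>\sqrt n$. Bridge $k$ has arc length at most $\pi/2$, so it contributes at most $(\pi/2)^22^{-k}$. By (4), the step from the uniform distribution into epoch $k+1$ contributes at most $\beta_{k+1}^2/2$. These terms sum to at most $6\le5p$.

*Part (c).* We construct $\omega_r\ge0$ such that
$$h(x_s,x_t)^2\le\sum_{r=s}^t\omega_r\qquad(0\le s<t\le\tau). \tag{10}$$
Put $\omega_0=1$, and put $\omega_r=3\cdot2^{-k}$ on bridge $k$. In epoch $k$, put
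$$\omega_r=2700L^2S_r+3\beta_k^2(V_r+d_r^2),$$
and add $2$ in the first and last rounds of the epoch.

By (4), $h(x_r,q_r)^2\le\beta_k^2(V_r+d_r^2)$. Together with Lemma A.3, this proves (10) for intervals inside an epoch. Inside bridge $k$, we have $h(x_s,x_t)\le\frac\pi2(t-s)2^{-k}$, which also gives (10). If $s=0$, the left side equals $1$. Any other interval contains the first or last round of an epoch, and then (10) follows from $h^2\le2$.

By (5) and (6), $\sum_r\omega_r=O(pL^5)$. By (10), $o_J(\tau)^2$ is at most the sum of $\omega_r$ over $b-2^{\ell+1}\le r<b+2^{\ell+1}$. Each $r$ lies in at most four of these ranges per level. Summing over the $L$ levels proves (c). ∎

### A.3 Proof of Lemma 3.3

We show by induction that the hypotheses of Theorem 3.2 hold for all players. They are vacuous at time $0$. Assume them at time $\tau-1$.

The target $x_\tau$ does not depend on the input or the test of round $\tau$. We may therefore apply Theorem 3.2 to the sequence $v_1,\dots,v_{\tau-1},v_{\tau-1}$ with an exact last test. This shows that (b) and (c) hold at time $\tau$. By assumption, $\|v_\tau\|_\infty\le1$, the actual test is accurate, and (2) holds.

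It remains to check (1). For $t\ge2$, subadditivity of $h^2$ gives
$$\|\bar u_t^j-\bar u_{t-1}^j\|_\infty^2\le\sum_{j'\ne j}h(x_t^{j'},x_{t-1}^{j'})^2 .$$
With $\bar u_0=0$, part (b) and (2) imply
$$\sum_{t\le\tau}d_t^2\le2\Big(\tfrac14+30(N-1)p\Big)+8N\le100Np .\qquad ∎$$

## Appendix B. Quantum Estimation and Sampling

Nearly unbiased amplitude estimation is known [CH23, vACGN23]. We prove the form we need, using the approach of [CH23] of correcting a preliminary estimate.

**Proof of Lemma 4.1.** Let $\mu=\mathbb EX$, and let $m$ be the least odd integer with $m\ge9/\epsilon$. Amplitude estimation gives $\mu_0\in[-1,1]$ with $|\mu-\mu_0|\le1/(2m)$. Put $z=(\mu-\mu_0)/2$.

From $X$ we build a circuit $P$ that flips a $\pm1$ coin with mean $z$. If $Z$ is the Pauli operator on the coin, then $W=P^\dagger ZP$ satisfies $\langle0|W|0\rangle=z$. Applying $(m-1)/2$ Grover iterations with $|0\rangle$ marked changes this amplitude to
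$$s=\sin(m\arcsin z),\qquad |s|\le\pi/8<1/2 .$$
Hadamard tests now give independent $\pm1$ variables $B_1,B_2,\dots$ with mean $s$.

Expand $z=\sin(m^{-1}\arcsin s)=\sum_{r\ge1}c_rs^r$. The series of $\arcsin$ has nonnegative coefficients, so $\sum_r|c_r|\le\sinh(\pi/(2m))\le2/m$. Output
$$Y=\mu_0+2\sum_{r\le K}c_rB_1\cdots B_r .$$
Then $|Y-\mu|\le4.5/m\le\epsilon/2$ and $|\mathbb EY-\mu|\le2^{-K}\epsilon$. Replacing $Y$ by one of $\mu\pm\epsilon$ with probability at most $2^{-K}$ would remove the bias. So for $K=\lceil\log_2(1/\epsilon_0)\rceil$, the output has the stated law in the sense of Section 2.3. ∎

**Proof of Lemma 4.2.** Let $E$ be a score. Sample one of its terms in proportion to the absolute value of its coefficient, sample an action profile from that round's announcements, and query the payoff. This takes time $\widetilde O(N)$ and yields a variable in $[-1,1]$ with mean $(E(i)-c)/B$. By Lemma 4.1, we obtain independent unbiased estimates $X_0,X_1,\dots$ of $E(i)$ with error at most $\epsilon\le1/8$, each in time $\widetilde O(NB/\epsilon)$.

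Let $f(z)$ be $e^z$ or $1/(1+e^z)$. For real $z$ and complex $|w|\le1/2$, we have $|f(z+w)|\le3f(z)$. In the second case this follows from
$$\Big|\frac{1+e^{z+w}}{1+e^z}-1\Big|\le|e^w-1|<\frac23 .$$
Cauchy's estimate gives $|f^{(r)}(z)|/r!\le3\cdot2^rf(z)$. Consider the standard Taylor estimator
$$Y=\sum_{r\ge0}\frac{f^{(r)}(X_0)}{r!}\prod_{s=1}^r(X_s-X_0).$$
Its $r$-th term is at most $3(4\epsilon)^rf(X_0)$ in absolute value, and $\mathbb E[Y\mid X_0]=f(E(i))$. Since $\ln f$ is $1$-Lipschitz, $Y=(1\pm O(\epsilon))f(E(i))$. Truncating after $O(\log(1/\epsilon_0))$ terms leaves a bias that is handled as in the previous proof.

Finally, take $\epsilon$ to be a small constant times $1/L$, and multiply independent estimates of the factors. ∎

The next proof adapts [Ham22]. It does not require repeated calls to the estimator to agree.

**Proof of Lemma 4.3.** Let $M=\|\nu\|_1$. For a threshold $\vartheta$, say that a call *marks* $i$ if $Y_i\ge\vartheta$. An index with $\nu(i)\ge2\vartheta$ is always marked, and an index with $\nu(i)<\vartheta/2$ is never marked.

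*Estimating $M$.* Amplitude amplification over a uniform index searches for a mark with $\widetilde O(\sqrt n)$ calls. By bisection over powers of two, find $\vartheta_0$ such that the search succeeded at $\vartheta_0$ and failed at $2\vartheta_0$. Then $\vartheta_0/2\le\max_i\nu(i)<4\vartheta_0$.

Accept a uniform index $i$ with probability $Y_i/(8\vartheta_0)$. The acceptance probability is $M/(8n\vartheta_0)\ge1/(16n)$. Amplitude estimation therefore gives relative error $\epsilon$ with $\widetilde O(\sqrt n/\epsilon)$ calls.

*Finding the heavy indices.* Take $\hat M\in[M/2,2M]$ and $\vartheta=\hat M/k$. At most $4k$ indices can be marked. Choose a prime $P\in(n,2n]$, apply a random affine permutation of $\mathbb Z_P$, and cut the result into blocks of size $B=\lceil n/(8k)\rceil$.

Fix $i$ with $\nu(i)\ge2\vartheta$. Another markable index shares its block with probability at most $4k(B-1)/(P-1)\le1/2$. If none does, a search of the block finds $i$ with $\widetilde O(\sqrt B)$ calls. Searching all blocks takes $\widetilde O(\sqrt{nk})$ calls. After logarithmically many repetitions, the set $H$ of indices found contains every such $i$, and $|H|\le4k$.

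*Sampling.* Store $w_i=4Y_i\in[2\nu(i),8\nu(i)]$ for $i\in H$, and let $w_i=4\vartheta\ge2\nu(i)$ otherwise. Then $\|w\|_1\le8M(1+n/k)$.

Propose $i$ in proportion to $w_i$, and accept with probability $Y_i'/w_i$ for a fresh estimate $Y_i'$. The acceptance probability is $M/\|w\|_1$, and an accepted index has law $\nu/M$. With amplitude amplification, each sample costs $\widetilde O(\sqrt{1+n/k})$ calls. ∎

## Appendix C. Proof of Theorem 4.4

### C.1 Time Complexity

Each vector $\theta_t$ or $\theta_t^\ell$ is a nonnegative combination of the inputs of the current epoch. By (7), every coefficient of $\theta_t$ is at most $\alpha_k$. Thus $E_t$ is a score of weight $T$, and all coefficients can be updated in time $\widetilde O(T)$.

Each $z_J$ is a score of weight $2L^2T$, and the exponent in Step 4 is a score of weight $2T$. By Lemma 4.2, all vectors estimated in Algorithm 2 have estimators running in time $Q=\widetilde O(NT)$. Their logarithms are polynomially bounded, so Lemma 4.3 applies.

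Steps 1 and 4 take time $\widetilde O(Q\sqrt n)$. Since $2^\ell\le T\le\sqrt n$, a job of level $\ell$ takes time
$$\widetilde O\Big(Q\big(G2^\ell\sqrt n+\sqrt{nG4^\ell}+G4^\ell\big)\Big)=2^\ell\cdot\widetilde O(QG\sqrt n).$$
At most one job per level is active, so Step 2 takes time $\widetilde O(QG\sqrt n)$. Step 3 uses at most $2GT$ samples and takes time $\widetilde O(QGT)$. Storing the announcements takes time $\widetilde O(NGT)$. The total is $\widetilde O(N^2T\sqrt n)$.

### C.2 Technical Lemmas

**Lemma C.1.** *We have $\rho_{t,\ell}\le e^4$ coordinatewise, and $M_J\le e\big(16L^2h(x_a,x_b)^2+1/T\big)$.*

*Proof.* For $a>0$ we have $\varphi_J=e^{4/L}e^{z_J/L^2}/(1+e^{z_J})\le e^{4/L}$, which gives the first claim.

If $a=0$, then $M_J\le e$ and $h(x_0,x_b)=1$. Let $a>0$, and recall that $y_t$ is within a factor $e^{1/L}$ of $x_t$. If $y_b(i)/y_a(i)\le e^{3/L}$, then $z_J(i)\le-L$, so $\nu_J(i)\le y_b(i)/T\le e\,x_b(i)/T$.

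Otherwise $x_b(i)/x_a(i)>e^{1/L}$, so $\sqrt{x_b(i)}-\sqrt{x_a(i)}\ge\sqrt{x_b(i)}/(4L)$. In that case
$$\nu_J(i)\le e\,x_b(i)\le16eL^2\big(\sqrt{x_b(i)}-\sqrt{x_a(i)}\big)^2 .$$
Summing over $i$ completes the proof. ∎

A stored sample affects nothing until it is used, and it is used only once. We may therefore regard it as drawn at that moment. Let $\mathcal F_t$ be the history of all players just before Step 3 of round $t$, excluding the values of unused samples. Given $\mathcal F_t$, the samples of round $t$ are independent, also across players. Define the $\mathcal F_t$-measurable quantity
$$s_t=\sum_\ell M_{J_\ell}/k_\ell\ \le\ 2e/G\ \le\ 1,$$
where the sum is over the chain of $t$.

**Lemma C.2.** *There is an absolute constant $C$ such that, for fixed $g\in[0,1]^n$ and $|\lambda|\ge1$,*
$$\mathbb E\big[e^{\lambda\langle g,\zeta_t-x_t\rangle}\mid\mathcal F_t\big]\le e^{C\lambda^2s_t}.$$

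*Proof.* Condition on $\mathcal F_t$. For $w\in[-1,1]^n$, put $X_w=\langle w,\hat y_t-y_t\rangle$. By (3), Lemma C.1 and the accuracy of $\hat M_J$, we have $|\mathbb EX_w|\le e^4s_t$.

Level $\ell$ contributes $k_\ell$ independent terms to $X_w$, each of absolute value at most $4e^4M_{J_\ell}/k_\ell$. Since $M_J\le e$, the squares of these bounds sum to $O(s_t)$. By Hoeffding's inequality, $X_w$ has sub-Gaussian norm $O(\sqrt{s_t})$.

Let $D=\langle g,\zeta_t-x_t\rangle$, $A=X_{g-\langle g,x_t\rangle\mathbf 1}$ and $B=X_{\mathbf 1}$. Because $y_t$ is proportional to $x_t$,
$$D\,\|y_t\|_1=A-DB .$$
Now $|D|\le1$ and $\|y_t\|_1\ge1/e$, so $|D|\le e(|A|+|B|)$. Hence $D$ also has sub-Gaussian norm $O(\sqrt{s_t})$. The same identity and Cauchy–Schwarz give
$$|\mathbb ED|\le e\big(|\mathbb EA|+\mathbb E|DB|\big)=O(s_t).$$
Therefore $\mathbb Ee^{\lambda D}\le\exp\big(O(|\lambda|s_t+\lambda^2s_t)\big)$, which proves the claim. ∎

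### C.3 Main Proof

Replace the opponents' targets by their announcements one at a time. This writes $u_t^j(i)-\bar u_t^j(i)$ as a sum over $j'\ne j$ of terms $\langle g,\zeta_t^{j'}-x_t^{j'}\rangle$. In each term, $g\in[0,1]^n$ is conditionally independent of $\zeta_t^{j'}$.

Apply Lemma C.2 with $\lambda=\pm(\iota/s_t^{j'})^{1/2}$. Except with probability $2e^{-\iota}$, the term has absolute value at most $(C+1)(\iota s_t^{j'})^{1/2}$. When all these bounds hold,
$$\|u_t^j-\bar u_t^j\|_\infty^2\le(C+1)^2\iota N\sum_{j'}s_t^{j'}. \tag{11}$$

Next let $D_t=\langle u_t^j,\zeta_t^j-x_t^j\rangle$. Given $\mathcal F_t$, the vector $u_t^j$ is independent of $\zeta_t^j$. By Lemma C.2, $\exp\big(\sum_{t\le\tau}(\lambda D_t-C\lambda^2s_t^j)\big)$ is a supermartingale for $\lambda=\pm2\iota$. By the maximal inequality, except with probability $2e^{-\iota}$,
$$\Big|\sum_{t\le\tau}D_t\Big|\le\frac12+2C\iota\sum_{t\le\tau}s_t^j\qquad\text{for all }\tau\le T. \tag{12}$$
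A union bound shows that (11) and (12) hold for all players and rounds with probability at least $1-\delta/2$. Fix such a run.

We verify the premise of Lemma 3.3. Suppose (c) holds at time $\tau$ for all players. A link of level $\ell$ is used in at most $2^\ell$ rounds, so Lemma C.1 gives
$$\sum_{t\le\tau}s_t\le\frac1G\sum_{J:\,b\le\tau}M_J\le\frac{e(16L^2\Gamma+2)}G=O\Big(\frac1{C_1N\iota}\Big).$$
For large $C_1$, inequality (11) then implies (2), and (12) implies $|\sum_{t\le\tau'}D_t|\le1$ for all $\tau'\le\tau$.

In particular, the epoch regrets of the announcements and of the targets differ by at most $2$. So Step 4 gives $|\hat R_\tau-R_\tau|\le\ln(2n)+2\le p/\eta$, and the test is accurate. Also $\|v_\tau\|_\infty\le1/2$.

Lemma 3.3 now gives (a) and (c) at all times. Consequently
$$\mathcal R^j(\tau)\le\frac{2p}\eta+\Big|\sum_{t\le\tau}D_t\Big|\le\frac{2p}\eta+1 .\qquad ∎$$

## Appendix D. Proof of Theorem 4.5

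*Time.* Changing one opponent at a time gives
$$u_b(i)-u_a(i)=\sum_{j'\ne j}U^j\big(i;\ x_b^{<j'},\ x_b^{j'}-x_a^{j'},\ x_a^{>j'}\big),$$
where the superscripts range over the opponents of $j$. If $\Delta_J=0$, there is nothing to estimate.

Otherwise, sample an opponent $j'$ and an action $i'$ in proportion to $|x_b^{j'}(i')-x_a^{j'}(i')|$. Sample the remaining actions from the indicated strategies, and return the payoff multiplied by the sign of the difference. Return $0$ if one of these strategies is $x_0=0$.

After $\widetilde O(Nn)$ preprocessing, this takes time $\widetilde O(N)$ and has mean $(u_b(i)-u_a(i))/\Delta_J$. By Lemma 4.1, the job takes time $\widetilde O(nNG2^\ell)$, spread over $2^\ell$ rounds. Algorithm 1 itself takes time $\widetilde O(n)$ per round. A round therefore costs $\widetilde O(N^2n)$.

*Stability.* Let $\xi_J=\hat D_J-(u_b-u_a)$. Here $\bar u_t=u_t$, and the sum over the chain telescopes, so $v_t-u_t=\sum_\ell\xi_{J_\ell}$. Since $\Delta_J\le2N$, we have $\|v_t-u_t\|_\infty\le4N/G\le1/2$, and so $\|v_t\|_\infty\le1$.

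Suppose (c) holds at time $\tau$ for all players. From $\Delta_J\le2\sum_{j'}o_J^{j'}(\tau)$ we get
$$\sum_{J:\,b\le\tau}\Delta_J^2\le4N^2\Gamma. \tag{13}$$
It follows that
$$\sum_{t\le\tau}\|v_t-u_t\|_\infty^2\le L\sum_{J:\,b\le\tau}2^\ell\frac{\Delta_J^2}{G^24^\ell}\le\frac{4LN^2\Gamma}{G^2}\le1 .$$
The tests are exact. By Lemma 3.3, statements (a), (c) and (13) hold at all times on every run.

*Regret.* Fix $i$ and $\tau$, and let $m_J=|W_J\cap[\tau]|\le2^\ell$. Then
$$\sum_{t\le\tau}\langle e_i-x_t,v_t-u_t\rangle=\sum_Jm_J\langle e_i-x_b,\xi_J\rangle+\sum_J\ \sum_{t\in W_J\cap[\tau]}\langle x_b-x_t,\xi_J\rangle .$$

The second sum accounts for the dependence of later strategies on a reused estimate. By Cauchy–Schwarz, (c) and (13), its absolute value is at most
$$\sum_{J:\,b\le\tau}\frac{2\,o_J(\tau)\Delta_J}G\le\frac{4N\Gamma}G\le\frac12 .$$

For the first sum, order the links by $b$, and regard $\xi_J$ as drawn just after the announcements of round $b$. The terms are then martingale differences with predictable bounds $2\Delta_J/G$. By (13), the squares of these bounds always sum to at most $16N^2\Gamma/G^2$. By the Azuma–Hoeffding inequality, the first sum exceeds $1/2$ in absolute value with probability at most
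$$2\exp\Big(-\frac{G^2}{128N^2\Gamma}\Big)\le2e^{-\iota}.$$

Take a union bound over $j$, $i$ and $\tau$, and apply (a). With probability at least $1-\delta/2$, every player has $\mathcal R^j(\tau)\le2p/\eta+1$ for all $\tau\le T$. ∎
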